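# The Exact Speedup of a Network Coding Switch with Unicast and Broadcast Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider a $K\times N$ input-queued crossbar switch with fanout splitting and intra-flow linear network coding. For traffic made up of unicasts and broadcasts, Kim, Sundararajan, Médard, Eryilmaz and Kötter bounded the speedup needed for 100% throughput by $\min(\frac{2K-1}{K},\frac{2N}{N+1})$ and conjectured that its true value is $5/4$. The conjecture is proved for all $K\ge2$ and $N\ge3$. Smaller switches need no speedup. More precisely, speedup $1+B(1-B)$ suffices when the broadcast rates sum to $B$. For each rational $B$ this is optimal in large enough switches, even among inter-flow and nonlinear codes, provided the switch configurations do not depend on packet contents.**

**The earlier bound was obtained through the imperfection ratio of the enhanced conflict graph for this traffic. The supremum of that ratio over all switch sizes is shown to lie between $1.271$ and $41/32=1.28125$. Hence the imperfection ratio cannot give the exact speedup. The upper bound $41/32$ also applies when each input carries unicasts and one multicast with an arbitrary fanout.**

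## I. Introduction

A crossbar switch carries packets from $K$ inputs to $N$ outputs. In one step, each input offers one packet and each output listens to at most one input. Traffic is *admissible* if it overloads no port, and a switch has *100% throughput* if it can serve all admissible traffic. An input-queued switch has this property for unicast traffic [11], [15], but loses it when multicasts are present [10]. It can be restored by *speedup*, that is, by running the fabric faster than the lines. Network coding [2] reduces the speedup required, because one coded packet can be useful to outputs that are missing different data.

Kim *et al.* [7], [8] described the rate region of a coding switch by the stable sets of an *enhanced conflict graph* $G$. Their main theorem bounds the minimum speedup $s_{\min}$ by the imperfection ratio $\mathsf{imp}(G)$ of Gerke and McDiarmid [5]. For unicasts and broadcasts, they covered the corresponding graph $G_{K,N}$ by perfect subgraphs and obtained [8, Theorem 9, Propositions 3 and 4]

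$$
s_{\min}\le \mathsf{imp}(G_{K,N})\le\min\left(\frac{2K-1}{K},\frac{2N}{N+1}\right). \tag{1}
$$

For $K\ge2$ and $N\ge3$, the right side is at least $3/2$, and it tends to 2 as both dimensions grow. They also gave a $2\times3$ pattern that needs speedup $5/4$, checked several small switches by computer, and conjectured that $5/4$ is the exact value [8, Conjecture 2]. We know of no later published improvement of (1).

This paper determines the left side of (1) exactly, and the supremum of the middle term to within one percent. Its contributions are as follows.

1. We prove the conjecture (Theorem 4). Admissible unicast and broadcast traffic with total broadcast rate $B$ is served by an explicit schedule with speedup $1+B(1-B)\le5/4$ (Theorem 3).
2. We prove a matching converse for every rational $B\in(0,1)$ in large enough switches (Theorem 2). It holds for arbitrary block codes whose switch configurations do not depend on packet contents.
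3. We show that $\mathsf{imp}(G_{K,N})\le41/32$ for all $K$ and $N$ (Theorem 5). The same speedup therefore suffices for unicasts together with one arbitrary multicast per input.
4. We show that the first inequality in (1) is strict whenever $K\ge3$ and $N\ge5$, and that $\mathsf{imp}(G_{K,N})>1.271$ for large switches (Theorem 6).

For unicasts and broadcasts, we also show that the worst-case speedup over all switch sizes is $3/2$ with fanout splitting alone, and we give a polynomial-time online coding scheduler with speedup $5/4$.

The closest antecedent of our schedule is [8, Theorem 11], which treats a special family of rate points with two inputs, one of which broadcasts. Our construction reduces to that one on those points. Scheduling unicasts and multicasts separately and serving the conflicts later was proposed, without coding, by Schiattarella and Minkenberg [13]. The bound $41/32$ uses the dependent rounding of Gandhi *et al.* [4].

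Section II fixes the model. Section III determines the speedup, and Section IV studies the imperfection ratio. Section V treats algorithms, and Section VI concludes.

## II. Preliminaries

### A. Multicast switch model

We use the model of [8] and write $[m]=\{1,\dots,m\}$. A *flow* is a stream of packets with a common input and a common set of destinations, called its *fanout*. A *unicast* has one destination and a *broadcast* has all $N$. A *subflow* is a flow paired with one of its destinations. Rates are in packets per slot. They are admissible if the total through each port is at most 1.

**Definition 1 (*Speedup*).** A switch has speedup $s\ge1$ if its fabric performs $s$ steps per slot. Admissible rational rates are *achievable* with speedup $s$ if, for some frame length $F$, the fabric can in $sF$ steps deliver $rF$ packets of each flow of rate $r$ to its whole fanout. Real rates are handled by taking the closure.

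Unless stated otherwise, a flow may reach different destinations in different steps (*fanout splitting*), and an input may send linear combinations of packets of one flow (*intra-flow coding*). Let $s_{\min}(K,N)$ be the least speedup at which all admissible unicast and broadcast rates are achievable.

### B. Enhanced conflict graph

The vertices of the enhanced conflict graph are the subflows. Two are adjacent if they share an output, or if they belong to different flows at one input. The graph $G_{K,N}$ has a unicast vertex $u_{ij}$ and a broadcast vertex $b_{ij}$ for each input $i$ and output $j$. We use the same symbols for weights on these vertices, and put

$$
a_i=\sum_j u_{ij},\qquad d_j=\sum_i u_{ij}.
$$

A pattern with unicasts and one multicast per input has an induced subgraph of $G_{K,N}$ as its graph.

The polytope $STAB(G)$ is the convex hull of the incidence vectors of stable sets. The polytope $QSTAB(G)$ consists of the nonnegative weights that total at most 1 on every clique. The two coincide for perfect graphs [14].

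**Definition 2 (*Imperfection Ratio*).** $\mathsf{imp}(G)=\min\{t: QSTAB(G)\subseteq t\,STAB(G)\}$.

If a clique of $G_{K,N}$ has two vertices with different outputs, they share an input. Any further vertex differs in output from one of the two, so it has that input as well. Thus each clique lies at a single port, and $QSTAB(G_{K,N})$ is given by nonnegativity and

$$
a_i+b_{ij}\le1,\qquad d_j+\sum_k b_{kj}\le1\qquad\text{for all } i,j. \tag{2}
$$

**Definition 3 (*Schedule*).** A schedule of length $T$ is a finite list of stable sets with durations that sum to $T$. It *serves* a weight vector $\mathbf w$ if each vertex $v$ is present for total time at least $w_v$.

Subsets of stable sets are stable, so the service can always be made exact. A schedule of length $T$ serving $\mathbf w\ge0$ therefore exists precisely when $\mathbf w\in T\,STAB(G)$. To *run a random stable set for time* $L$ means to give each outcome a duration of $L$ times its probability.

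For a rate vector $\mathbf r$, let $\mathbf e(\mathbf r)$ assign to each subflow the rate of its flow. The following result supplies the code once a schedule is known.

**Theorem 1** ([8, Theorems 6 and 13]). *With fanout splitting and intra-flow linear coding, an admissible rate vector $\mathbf r$ is achievable with speedup $s$ if and only if a schedule of length $s$ serves $\mathbf e(\mathbf r)$.*

### C. Matchings and entropy

A nonnegative matrix is *substochastic* if all its row and column sums are at most 1. By the Birkhoff–von Neumann theorem, such a $K\times N$ matrix is a convex combination of at most $KN+1$ matchings, which can be found in polynomial time [14].

We also use Shearer's inequality [3]. Let $X=(X_1,\dots,X_n)$, and write $X_E=(X_t)_{t\in E}$. If a family $\mathcal E$ of subsets of $[n]$, with repetitions allowed, covers every index at least $m$ times, then

$$
m\,H(X\mid W)\le\sum_{E\in\mathcal E}H(X_E\mid W).
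$$

This conditional form follows from the usual one by averaging over $W$.

## III. Network Coding and Speedup

In this section the traffic consists of unicasts and broadcasts. Input $i$ broadcasts at rate $b_i$, so $b_{ij}=b_i$ for all $j$. With $B=\sum_i b_i$, admissibility reads

$$
a_i\le1-b_i,\qquad d_j\le1-B. \tag{3}
$$

### A. A lower bound on speedup for arbitrary codes

**Example 1.** Let $0<p<q$ be integers and let $B=1-p/q$. Each input in $[p]$ sends a unicast of rate $1/q$ to each output in $[q]$. Input $p+1$ sends a broadcast of rate $B$, and a unicast of rate $1-B$ to output $q+1$. Each of these ports has load 1. The case $p=1$, $q=2$ is the $2\times3$ pattern of [8].

The lower bound in [8] concerns intra-flow linear codes. Here we allow any *block code*. A flow of rate $r$ supplies $rF$ uniformly random packets, independently of the other flows. Each input maps all its data, by an arbitrary function, to a sequence of $n\le sF$ packets. The $n$ switch configurations are fixed independently of the data. The probability that some output fails to decode one of its flows must tend to 0 as $F\to\infty$.

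**Theorem 2.** *Every sequence of block codes for Example 1 needs speedup $s\ge1+B(1-B)$.*

*Proof:* Measure entropy in packets. Let $X=(X_1,\dots,X_n)$ be the packets sent by input $p+1$, and let $W$ and $V$ be its broadcast and unicast data. For $j\in[q]$, let $E_j$ be the set of steps in which output $j$ listens to this input. Let $m_t$ be the number of these sets that contain $t$.

Packets from other inputs are independent of $(W,V,X)$. Fano's inequality therefore gives $I(W;X_{E_j})\ge BF-o(F)$ and $I(V;X)\ge(1-B)F-o(F)$. Since $V$ and $W$ are independent, it follows that

$$
H(X_{E_j}\mid W)\le|E_j|-BF+o(F),\qquad H(X\mid W)\ge(1-B)F-o(F). \tag{4}
$$

The outputs in $[q]$ together decode $pF$ packets from the inputs in $[p]$. In step $t$ they listen to at most $\min(p,q-m_t)$ of those inputs. Fano's inequality now gives

$$
\sum_t\min(p,q-m_t)\ge pF-o(F). \tag{5}
$$

Take the sets $E_1,\dots,E_q$, together with $(q-p-m_t)^+$ copies of $\{t\}$ for each $t$. This family covers every step at least $q-p$ times. Shearer's inequality, (4) and (5) yield

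$$
\begin{aligned}
(q-p)(1-B)F&\le\sum_t\big[m_t+(q-p-m_t)^+\big]-qBF+o(F)\\
&=\sum_t\big[q-\min(p,q-m_t)\big]-qBF+o(F)\\
&\le qsF-(p+qB)F+o(F).
\end{aligned}
$$

Here $q-p=qB$. Dividing by $qF$ and letting $F\to\infty$ gives $B(1-B)\le s-1$. ∎

### B. A matching upper bound

The schedule has two rounds. The first serves every unicast in full, and lets one input at a time broadcast to the outputs left free. The second makes up the missed broadcast service. Coding lets all inputs do this together, since broadcast vertices at different outputs are never adjacent.

**Theorem 3.** *In any $K\times N$ switch, admissible unicast and broadcast rates with total broadcast rate $B$ are achievable with speedup $1+B(1-B)$.*

*Proof:* If $B=1$, there are no unicasts by (3), and the broadcasts can be served in turn. Suppose $B<1$, and define

$$
y_{kj}=\frac{u_{kj}}{1-b_k}. \tag{6}
$$

By (3), row $k$ of $Y=(y_{kj})$ sums to $a_k/(1-b_k)\le1$. Column $j$ sums to at most $d_j/(1-B)\le1$. Hence there is a random matching $M$ with $\Pr[(k,j)\in M]=y_{kj}$.

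*First round.* Independently of $M$, choose $I\in\{0,1,\dots,K\}$ with $\Pr[I=i]=b_i$ for $i\ge1$ and $\Pr[I=0]=1-B$. If $I=0$, serve the unicasts of $M$. Otherwise, delete the edge of $M$ at input $I$, if there is one. Serve the remaining unicasts, and serve $b_{Ij}$ at every output $j$ that they do not use. In both cases this is a stable set. Run it for time 1.

The vertex $u_{kj}$ is served for time $(1-b_k)y_{kj}=u_{kj}$. The vertex $b_{ij}$ is served for time $b_i-\Delta_{ij}$, where

$$
\Delta_{ij}=b_i\sum_{k\ne i}y_{kj}.
$$

Since $B-b_k\le B(1-b_k)$, the total shortfall at output $j$ satisfies

$$
\sum_i\Delta_{ij}=\sum_k u_{kj}\,\frac{B-b_k}{1-b_k}\le B\,d_j\le B(1-B). \tag{7}
$$

*Second round.* Each output $j$ serves $b_{1j},\dots,b_{Kj}$ consecutively, for times $\Delta_{1j},\dots,\Delta_{Kj}$. All outputs work in parallel. At each instant, only broadcast vertices with distinct outputs are served, so they form a stable set. By (7), the round fits in time $B(1-B)$.

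The two rounds serve all the weights, and Theorem 1 completes the proof. ∎

We can now state the main result.

**Theorem 4.** *For unicast and broadcast traffic with fanout splitting and intra-flow linear coding,*

$$
s_{\min}(K,N)=\begin{cases}5/4,& K\ge2\text{ and }N\ge3,\\ 1,&\text{otherwise.}\end{cases}
$$

*The value is unchanged if the block codes of Section III-A are allowed.*

*Proof:* Theorem 3 gives $s_{\min}\le5/4$. For $K\ge2$ and $N\ge3$, Theorem 2 with $p=1$ and $q=2$ gives the reverse inequality for all block codes. If $K=1$, then $G_{K,N}$ is a split graph. If $N\le2$, it is covered by two cliques, so its complement is bipartite. In both cases it is perfect, and no speedup is needed. ∎

### C. The benefit of coding

With fanout splitting but no coding, unicasts and broadcasts in a $2\times N$ switch can require speedup $3/2-1/N$ [8, Corollary 5]. That bound is asymptotically tight.

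**Proposition 1.** *With fanout splitting and no coding, all admissible unicast and broadcast rates are achievable with speedup $3/2$, for every $K$ and $N$.*

See the Appendix for the proof. Thus, for this traffic and in the worst case over switch sizes, coding reduces the extra fabric capacity from exactly 50% to exactly 25%.

## IV. Bounds on the Imperfection Ratio

Theorem 3 relies on every output having room for every broadcast. A general point of (2) lacks this property, and the matrix (6) need not be substochastic. We therefore choose the unicast matching first and let every unmatched input multicast.

### A. Rounding the unicasts

An unmatched output is useful only if one of the inputs it needs is also unmatched. The next lemma controls this event. It uses the rounding process of [4] and the convexity argument of pipage rounding [1]. The corresponding inequality for vertices on one side appears in [6] and [12]. We include the proof because our event involves both sides.

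**Lemma 1.** *Let $Y$ be substochastic, with row sums $\alpha_i$ and column sums $\gamma_j$. There is a random matching that contains each edge $(i,j)$ with probability $y_{ij}$ and satisfies, for every output $j$ and every set $S$ of inputs,*

$$
\Pr[\,j\text{ is unmatched and all of }S\text{ are matched}\,]\le(1-\gamma_j)\prod_{i\in S}\alpha_i. \tag{8}
$$

*Proof:* Consider the bipartite graph of entries strictly between 0 and 1. While it has an edge, choose a cycle, or a maximal path if there is no cycle. Add $+\theta$ and $-\theta$ alternately along it. Let $[\theta^-,\theta^+]$ be the interval on which all entries stay in $[0,1]$. It contains 0 in its interior.

Only the row or column sums at the two ends of a path can change. Such an end has exactly one fractional entry, and its other entries are 0 because its sum is at most 1. The matrix therefore stays substochastic. Choose $\theta\in\{\theta^-,\theta^+\}$ at random with mean 0. This preserves the expectation of every entry and makes at least one more entry integral. The process ends in a matching with the required marginals.

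Fix $j$ and $S$, and let $\Psi$ be the right side of (8), evaluated at the current matrix. Two factors of $\Psi$ can change in one step in only two ways.

- Both ends of the path are inputs in $S$. The path has even length, so their row sums move in opposite directions.
- The ends are $j$ and an input $i\in S$. The path has odd length, so $\alpha_i$ and $1-\gamma_j$ move in opposite directions.

Thus $\Psi$ is either affine in $\theta$ or of the form $C(x+\theta)(x'-\theta)$ with $C\ge0$. It is concave in both cases, so its expectation never increases. At the end, $\Psi$ is the indicator of the event in (8). ∎

### B. An upper bound of 41/32

For $k\ge1$ and $L\ge1$, define

$$
\delta_k(L)=\frac1{L^k}\left(\frac{k+L-1}{k+1}\right)^{k+1}.
$$

**Lemma 2.** *Let $\mathbf w\in QSTAB(G_{K,N})$ have at most $\kappa$ positive weights $b_{ij}$ at each output. If $1\le L\le T$ and $\delta_k(L)\le T-1$ for all $k\in[\kappa]$, then a schedule of length $T$ serves $\mathbf w$.*

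*Proof:* Apply Lemma 1 to the matrix $(u_{ij}/L)$ and run the resulting matching for time $L$. Then run the empty matching for time $T-L$. This serves all unicasts, and divides the time into finitely many intervals with a fixed matching in each.

In each interval, an unmatched output $j$ may divide its time among the vertices $b_{ij}$ with $i$ unmatched. Any such choices give stable sets, so the outputs can be treated separately. Fix $j$. For a set $S$ of inputs, let $\tau(S)$ be the time during which $j$ and at least one input of $S$ are both unmatched. By the max-flow min-cut theorem, the demands at $j$ can be met if

$$
\tau(S)\ge c:=\sum_{i\in S}b_{ij}
$$

for every nonempty $S\subseteq\{i:b_{ij}>0\}$.

Let $k=|S|\le\kappa$ and $\pi=\prod_{i\in S}(a_i/L)\le1$. By (2), we have $c\le1-d_j$ and $\sum_{i\in S}a_i\le k-c$. Lemma 1 gives

$$
\tau(S)\ge T-L+(L-d_j)(1-\pi)\ge c+(T-1)-(L-1+c)\pi.
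$$

Apply the AM–GM inequality first to the $k$ numbers $a_i$, and then to $L-1+c$ together with $k$ copies of $1-c/k$. This gives

$$
(L-1+c)\pi\le\frac{(L-1+c)(1-c/k)^k}{L^k}\le\delta_k(L)\le T-1.
$$

Hence $\tau(S)\ge c$. ∎

**Theorem 5.** *For all $K$ and $N$, $\mathsf{imp}(G_{K,N})\le41/32$. In particular, speedup $41/32$ achieves all admissible rates when each input carries unicasts and at most one multicast, with arbitrary fanouts. If those multicast fanouts are pairwise disjoint, speedup $5/4$ suffices.*

*Proof:* Take $L=9/8$ and $T=41/32$. Then

$$
\delta_1(L)=\frac9{32},\qquad \delta_2(L)=\frac{4913}{17496}<\frac9{32},\qquad \delta_3(L)=\frac{390625}{1492992}<\frac9{32}.
$$

For $k\ge4$,

$$
\delta_k(L)=\left(\frac89\right)^k\left(1-\frac{7/8}{k+1}\right)^{k+1}\le\left(\frac89\right)^4e^{-7/8}<0.27<\frac9{32}.
$$

Lemma 2 now bounds the imperfection ratio. For a pattern with one multicast per input, let $b_{ij}$ be the multicast rate of input $i$ when $j$ is in its fanout, and 0 otherwise. Admissibility implies (2), so Theorem 1 applies. For disjoint fanouts, use Lemma 2 with $\kappa=1$, $L=1$ and $T=5/4$. ∎

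### C. The imperfection ratio exceeds the speedup

Unequal fanouts can force several inputs to be busy with unicasts at the same time, which starves the outputs that need their multicasts. The following construction repeats this effect along a tree.

**Theorem 6.** *If $K\ge3$ and $N\ge5$, then*

$$
\mathsf{imp}(G_{K,N})\ge\frac{19}{15}>s_{\min}(K,N).
$$

*If $K\ge46$ and $N\ge165$, then $\mathsf{imp}(G_{K,N})\ge773/608>1.271$.*

*Proof:* Choose rationals $1=z_0>z_1>\dots>z_h=0$. For $1\le n<h$, write

$$
\rho_n=\frac{z_n}{1-z_n+z_{n+1}}=\frac{p_n}{q_n}
$$

in lowest terms. Build a traffic pattern as follows.

- The inputs form a rooted tree with levels $1,\dots,h$. An input at level $n<h$ has $p_n$ children and *owns* $q_n$ outputs. Each leaf owns one output. All these outputs are distinct.
- An input at level $n$ sends a multicast of rate $z_{n-1}-z_n$ to all outputs owned by itself or its descendants.
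- An output owned by an input at level $n<h$ receives a unicast of rate $z_n/p_n$ from each child of that input.
- The root sends a unicast of rate $z_1$ to one further output.

Place the multicast rates on the corresponding vertices $b_{ij}$, and give all unused vertices weight 0. An output owned at level $n$ has load $(1-z_n)+z_n=1$. The root has load 1. An input at level $n+1$ has load $q_nz_n/p_n+z_n-z_{n+1}=1$. Thus (2) holds.

Suppose that a schedule of length $1+\delta$ serves these weights exactly. Every owned output is then idle for time $\delta$. For an input $v$, let $x(v)$ be the time during which $v$ and all its ancestors are simultaneously sending unicasts. During this time, each output owned by $v$ is idle or receives a unicast from a child of $v$. So $x(v)\le\delta$ for a leaf. A child sends only one unicast at a time, so at level $n<h$ we have

$$
q_n\big(x(v)-\delta\big)\le\sum_{v'\text{ child of }v}x(v').
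$$

Let $x_n$ be the largest value of $x(v)$ at level $n$. Then $x_1=z_1$, $x_n\le\delta+\rho_nx_{n+1}$ and $x_h\le\delta$. Therefore

$$
\delta\ge\frac{z_1}{1+\rho_1+\rho_1\rho_2+\dots+\rho_1\cdots\rho_{h-1}}. \tag{9}
$$

For $(z_1,z_2,z_3)=(\frac23,\frac13,0)$, the ratios are $1$ and $\frac12$. The pattern has 3 inputs and 5 outputs, and (9) gives $\delta\ge4/15$.

For $(z_1,\dots,z_4)=(\frac35,\frac13,\frac16,0)$, the ratios are $\frac9{11}$, $\frac25$ and $\frac15$. There are $1+9+18+18=46$ inputs and $1+11+45+90+18=165$ outputs, and (9) gives $\delta\ge165/608$. Larger switches are handled by leaving ports unused. ∎

The multicast fanouts in the $3\times5$ pattern are nested. Hence the value $5/4$ for intra-flow coding does not extend from broadcasts even to nested multicasts.

## V. Algorithms for Offline and Online Scheduling

We return to unicasts and broadcasts. When the rates are known, the proof of Theorem 3 is a polynomial-time algorithm. It needs one matrix decomposition and lists $O(K^2N)$ stable sets with their durations.

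When the rates are unknown, [8] uses a maximum weighted stable set. The weights are the *virtual queues* $\mathbf Q$. The virtual queue of a subflow is the dimension of what its input knows about the flow, minus the dimension of what its output knows. Over a field with more than $N$ elements, one step can reduce every nonempty virtual queue of a stable set by one [8, Lemma 8 and Remark 1].

With speedup $5/4$, the exact optimization can be avoided. At the start of every block of four slots, do the following.

1. Find admissible rates $\mathbf r^*$ that maximize $\langle\mathbf Q,\mathbf e(\mathbf r^*)\rangle$, by linear programming over (3).
2. Construct the schedule of Theorem 3 for $\mathbf r^*$.
3. Serve its stable set $S$ of largest $\mathbf Q$-weight during the five fabric steps of the block.

**Proposition 2.** *Suppose the unicast and broadcast arrivals are i.i.d. over slots, with finite second moments and mean $\mathbf r$, and that $\mathbf r+\eta\mathbf 1$ is admissible for some $\eta>0$. Starting from empty queues, this polynomial-time scheduling rule keeps the time average of $E\|\mathbf Q\|_1$ bounded.*

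*Proof:* We use the drift argument of [15] with an approximate maximizer, as in [9]. Let $\chi^S$ be the incidence vector of $S$. The schedule has length at most $5/4$, so

$$
\tfrac54\langle\mathbf Q,\chi^S\rangle\ge\langle\mathbf Q,\mathbf e(\mathbf r^*)\rangle\ge\langle\mathbf Q,\mathbf e(\mathbf r)\rangle+\eta\|\mathbf Q\|_1.
$$

After the block, the queues satisfy $\mathbf Q'\le(\mathbf Q-5\chi^S)^++\mathbf A$, where the arrival vector $\mathbf A$ has mean $4\mathbf e(\mathbf r)$. Hence, for a constant $C$,

$$
E\big[\|\mathbf Q'\|_2^2-\|\mathbf Q\|_2^2\mid\mathbf Q\big]\le C+2\langle\mathbf Q,4\mathbf e(\mathbf r)-5\chi^S\rangle\le C-8\eta\|\mathbf Q\|_1.
$$

Summing over blocks bounds the average at block boundaries by $C/(8\eta)$. Arrivals within a block add at most a constant in expectation. ∎

## VI. Conclusion

A coding switch with at least two inputs and three outputs needs speedup exactly $5/4$ for unicast and broadcast traffic. Intra-flow linear codes attain this value, and general block codes cannot lower it. The imperfection ratio overestimates it, and satisfies

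$$
1.271<\sup_{K,N}\mathsf{imp}(G_{K,N})\le1.28125.
$$

We have not determined this supremum exactly. The schedule of Section IV chooses its matchings without looking at the multicast fanouts, and using that information may narrow the gap.

## Appendix

*Proof of Proposition 1:* The case $B=1$ needs no speedup. Let $\epsilon=1-B>0$, and take $Y$ from (6). Let $Y^{(i)}$ be $Y$ with row $i$ set to zero. Then

$$
(u_{kj})=\epsilon Y+\sum_i b_iY^{(i)}.
$$

Serve $\epsilon Y$ in time $\epsilon$. We serve $b_iY^{(i)}$ together with the broadcast of input $i$.

Let $\ell_i\le1$ be the larger of $1/2$ and the largest column sum of $Y^{(i)}$. The matrix $Y^{(i)}/\ell_i$ has row sums at most 2 and column sums at most 1. By total unimodularity [14], it is a convex combination of 0–1 matrices with the same bounds and with row $i$ zero. Each of these splits into two matchings with no common output.

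Run the two matchings in two steps, while input $i$ repeats one uncoded broadcast packet. Every output is free in at least one of the steps, so every output receives the packet. Send a fraction $\ell_i$ of the broadcast in this way, using the 0–1 matrices in their convex proportions. Send the rest directly to all outputs. This takes time $b_i(1+\ell_i)$ and also delivers $b_iY^{(i)}$. For rational rates, a suitable frame length makes all packet counts integral. The total time is $1+\sum_i b_i\ell_i$.

Number the inputs so that $b_1$ is largest, and put $\sigma=B-b_1$. For $k\ne1$ we have $1-b_k\ge\epsilon+b_1$, so the column sums of $Y^{(1)}$ are at most $\epsilon/(\epsilon+b_1)$. For all $k$ we have $1-b_k\ge\epsilon+\sigma$, so the column sums of every $Y^{(i)}$ are at most $\epsilon/(\epsilon+\sigma)$. For $x\ge0$, define

$$
f(x)=\max\left(\frac x2,\frac{x\epsilon}{x+\epsilon}\right).
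$$

Since $x\epsilon/(x+\epsilon)\le(x+\epsilon)/4$, we have $f(x)\le x/2+\epsilon/4$. Therefore

$$
\sum_i b_i\ell_i\le f(b_1)+f(\sigma)\le\frac B2+\frac\epsilon2=\frac12. \qquad ∎
$$
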